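# Worst-Case Local Conditional Losses: General Weights, Linear Time and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Zhang, Blanchet, Delage and Ye computed the worst-case conditional expected loss over a type-∞ Wasserstein ball when conditioning is on a hard neighborhood of the covariate. We extend their theorem to every Wasserstein order, arbitrary bounded kernel weights and covariate-dependent losses, and we lower its complexity. When the local sample size is polynomial in the number $N$ of samples, $O(N\log(N/\epsilon)/\log N)$ single-sample oracle calls give the worst-case loss to accuracy $\epsilon$. This is $O(N)$ for every polynomially small $\epsilon$. For type-∞ balls, the same budget gives the scalar robust estimate itself. We prove matching lower bounds. The extension also has statistical consequences: it contains an estimator that is minimax rate-optimal under Wasserstein contamination, whereas hard neighborhoods lose a polynomial factor for every finite order.

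## 1 Introduction

Many statistics of a response $Y$ given a covariate value $X=x_0$, including means and quantiles, minimize a conditional expected loss. To estimate them from possibly corrupted data, Nguyen et al. [1] solve

$$\min_\beta\ \sup_{\mathbb Q\in\mathbb B^\infty_\rho,\ \mathbb Q(X\in\mathcal N)>0}\mathbb E_{\mathbb Q}[\ell(Y,\beta)\mid X\in\mathcal N]. \tag{1}$$

Here $\mathcal N$ is a ball of radius $\gamma$ around $x_0$, and $\mathbb B_\rho^\infty$ is a type-∞ Wasserstein ball around the empirical measure.

Their main theorem reduces the supremum to one oracle call for each sample in a local index set $\mathcal I$, followed by a sort. If a call costs $\mathcal O$, the supremum takes time $O(|\mathcal I|(\log|\mathcal I|+\mathcal O))$. A scalar estimate of accuracy $\epsilon$ costs a further factor $\log(1/\epsilon)$.

That reduction uses three features of (1): each sample has its own transport budget, the weights are zero or one, and the loss ignores the covariate. We remove all three and study

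$$\min_\beta f(\beta),\qquad f(\beta)\triangleq\sup_{\mathbb Q\in\mathbb B^p_\rho,\ \mathbb E_{\mathbb Q}[w(X)]>0}\frac{\mathbb E_{\mathbb Q}[w(X)\,\ell(X,Y,\beta)]}{\mathbb E_{\mathbb Q}[w(X)]}, \tag{2}$$

for any $p\in[1,\infty]$ and any weight $w$ with values in $[0,1]$. Problem (2) includes (1), as well as robust Nadaraya–Watson and local polynomial estimators.

**Contributions.**

1. We evaluate $f(\beta)$ to polynomial accuracy with $O(N)$ oracle calls and operations, provided the local sample size is polynomial in $N$. For $p=\infty$ and scalar $\beta$, we solve all of (2) at this cost. In this regime, both logarithmic factors in the running time of [1] disappear.
2. We show that the number of calls is optimal among randomized algorithms, and that linear-time estimation is impossible in general for two-dimensional $\beta$.
3. We show that (2) contains a minimax rate-optimal conditional mean estimator for every $p$ and every smoothness $s$. Estimators of the form (1), and their type-$p$ versions, are polynomially worse whenever $p<\infty$ or $s>2$.

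**Related work.** Problem (1) has been extended to finite-order transport costs [2], partial transport [3], general risk measures [4] and chance constraints [5]. These works condition on a set and obtain convex or mixed-integer programs. They also allow a lower bound on the mass of that set, which our algorithm covers only when it is inactive. Kernels appear in [6], where the adversary reweights the data, and in [7], where a kernel estimate is the center of the ball. In (2), the adversary changes the kernel weights by moving covariates. For the unconditional worst-case expectation, Chen, Fattahi and Shafiee [8] give a method that uses a different single-sample oracle and has logarithmic overhead in the accuracy.

Our formula for $f$ combines two known tools: Dinkelbach's parametrization of ratios [9], whose use with Wasserstein balls goes back at least to [10], and Wasserstein duality [11, 12]. The new step is the algorithm that solves the resulting equation. Shrinking a search region by a polynomial factor from a random sample is an idea of Floyd and Rivest [13]; see also Clarkson [14]. We combine it with sensitivity sampling [15] of a residual, in the spirit of variance reduction [16] and of the iterative refinement in [17]. Hiding successive pieces of information in individual summands is a known way to prove finite-sum lower bounds [18].

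The rate in Theorem 3.1 was found by Chao and Dobriban [19] for density estimation under independent Wasserstein contamination, and its first term is classical [20]. We prove it for regression, for an adversary who sees the whole sample, and for the min-max estimator (2). Other attack models for regression are studied in [21, 22]. We know of no earlier counterpart to Proposition 3.2.

**Notations.** We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, $a_-=(-a)_+$ and $z=(x,y)$. Logarithms are natural. Oracles are exact, and arithmetic on real numbers has unit cost.

## 2 Local Conditional Estimate with General Weights and Type-$p$ Ambiguity

Let $\Xi=\mathcal X\times\mathcal Y\subseteq\mathbb R^n\times\mathbb R^m$ be closed, let $\mathbb D$ be a continuous metric on $\Xi$, and let $\hat z_i=(\hat x_i,\hat y_i)$, $i\in[N]$, be the data. We take $N\ge2$, and $\rho>0$ when $p<\infty$.

**Definition 2.1 (Wasserstein ball).** The set $\mathbb B^p_\rho$ consists of the averages $N^{-1}\sum_i\pi_i$ of probability measures $\pi_i$ on $\Xi$ such that

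- for $p<\infty$: $N^{-1}\sum_i\mathbb E_{\pi_i}[c_i]\le1$, where $c_i(z)\triangleq(\mathbb D(z,\hat z_i)/\rho)^p$;
- for $p=\infty$: each $\pi_i$ is concentrated on $\Xi_i\triangleq\{z:\mathbb D(z,\hat z_i)\le\rho\}$.

This is the usual type-$p$ ball around the empirical measure. We assume that $w$ and $\ell(\cdot,\beta)$ are Borel and that the supremum in (2) is feasible. Distributions under which the numerator is undefined are ignored. One *oracle call* evaluates, for a single index $i$,

$$\varphi_i(\lambda,\eta,\beta)\triangleq\begin{cases}\sup_{z\in\Xi}\ w(x)(\ell(z,\beta)-\lambda)-\eta\,c_i(z)&\text{if }p<\infty,\\ \sup_{z\in\Xi_i}\ w(x)(\ell(z,\beta)-\lambda)&\text{if }p=\infty.\end{cases}$$

**Theorem 2.2 (Worst-case weighted loss computation).** Let $p\in[1,\infty]$.

(i) With $\min\emptyset=+\infty$,
$$f(\beta)=\min\Big\{\lambda\in\mathbb R:\ \eta+\frac1N\sum_{i\in[N]}\varphi_i(\lambda,\eta,\beta)\le0\ \text{ for some }\eta\ge0\Big\}.$$

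Suppose further that $0\le\ell\le1$ wherever $w>0$, and that $\mathbb E_{\mathbb Q}[w(X)]\ge\omega$ on $\mathbb B_\rho^p$ for a known $\omega$. Let $\epsilon\in(0,1/2]$ satisfy $N\omega\ge\log^6(N/\epsilon)$. Then a randomized algorithm using

$$O\Big(N\,\frac{\log(N/\epsilon)}{\log(N\omega)}\Big) \tag{3}$$

oracle calls and operations accomplishes either of the following tasks with probability at least $1-\epsilon$.

(ii) *Evaluation.* Given $\beta$, find $u$ with $f(\beta)\le u\le f(\beta)+\epsilon$.

(iii) *Estimation.* If $p=\infty$ and $\ell$ is convex and continuous in $\beta\in[0,1]$, find $\hat\beta$ and $u$ with $f(\hat\beta)\le u\le\min_\beta f(\beta)+\epsilon$.

The constant in (3) is absolute. The product $N\omega$ is a local sample size that the adversary cannot remove. If $N\omega\ge N^{\delta}$ and $\epsilon\ge N^{-C}$ for fixed $\delta,C>0$, then (3) is $O(N)$. The gain is asymptotic: we have not optimized the sixth power, and we report no experiments.

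To compare with [1], let $p=\infty$ and $w=\mathbb 1_{\mathcal N}$. Let $\mathcal I$ contain the indices for which $\Xi_i$ meets $\mathcal N\times\mathcal Y$, and let $\mathcal I_1$ contain those for which $\Xi_i\subseteq\mathcal N\times\mathcal Y$. Let $v_i^\star(\beta)$ be the supremum of $\ell(\cdot,\beta)$ over $\Xi_i\cap(\mathcal N\times\mathcal Y)$, assumed finite and computable in time $\mathcal O\ge1$. In the setting of [1] with a norm on $\mathcal X=\mathbb R^n$, these are the sets and the oracle used there.

**Corollary 2.3 (Hard neighborhoods).** If $\mathcal I_1=\emptyset$, then $f(\beta)=\max_{i\in\mathcal I}v_i^\star(\beta)$. Otherwise $f(\beta)$ is the unique root $\lambda$ of

$$\sum_{i\in\mathcal I_1}(v_i^\star(\beta)-\lambda)+\sum_{i\in\mathcal I\setminus\mathcal I_1}(v_i^\star(\beta)-\lambda)_+=0. \tag{4}$$

In both cases, $f(\beta)$ can be computed exactly in time $O(|\mathcal I|\mathcal O)$. If the loss is as in Theorem 2.2(iii), $|\mathcal I|\geq 2$ and $|\mathcal I_1|\ge\log^6(|\mathcal I|/\epsilon)$, the estimation task takes time
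$$O\big(|\mathcal I|\,\mathcal O\,\log(|\mathcal I|/\epsilon)/\log|\mathcal I_1|\big).$$

Equation (4) is the threshold rule of [1]. Solving it without sorting is a known device in hyperbolic programming [23]; the bound for estimation is the new part. The oracle remains cheap for smooth kernels.

**Example 2.4 (Radial kernels).** Let $\mathcal X=\mathbb R^n$, $\mathcal Y=[0,1]$, $\mathbb D=\|x-x'\|+|y-y'|$ and $w(x)=K(\|x-x_0\|/\gamma)$, and let $\ell$ be independent of $x$. Put $d_i=\|\hat x_i-x_0\|$. The sphere of radius $r$ around $x_0$ is at distance $|r-d_i|$ from $\hat x_i$. Hence
$$\varphi_i=\sup_{r\ge0,\ y\in[0,1]}K(r/\gamma)(\ell(y,\beta)-\lambda)-\eta\rho^{-p}(|r-d_i|+|y-\hat y_i|)^p,$$
with the penalty replaced by a constraint when $p=\infty$.

Suppose that $K$ and $\ell$ are fixed piecewise polynomials and that $p$ is an integer or infinite. This is then a two-variable semialgebraic problem whose size is independent of $N$ and $n$. For the local polynomial loss of Section 3, the oracle has $n+1$ variables and its size is still independent of $N$.

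The next result shows that the denominator in (3) is of the right order, and that part (iii) is specific to scalar estimates.

**Theorem 2.5 (Oracle lower bounds).** Let $N$ be sufficiently large and $e^{-N}\le\epsilon\le N^{-2}$. Consider randomized algorithms that access the loss only through the oracle and succeed with probability at least $2/3$. The following hold even when $w\equiv1$ and $\ell$ is continuous with values in $[0,1]$.

(i) Evaluation for any $p<\infty$, and estimation for $p=\infty$, each require $\Omega(N\log(1/\epsilon)/\log N)$ calls.

(ii) Estimation for $p=\infty$, with a loss that is convex in $\beta\in[-1,1]^2$, requires $\Omega(N\log(1/\epsilon)/\log\log(1/\epsilon))$ calls.

## 3 Statistical Properties

Let $\Xi=\mathbb R^n\times[0,1]$, $\mathbb D=\|x-x'\|_2+|y-y'|$ and $x_0=0$. Fix $s,M>0$ and put $q=\lceil s\rceil-1$. Let $\mathcal P_s$ contain the distributions such that

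- $X$ has a density on $[-\frac12,\frac12]^n$ with values in $[\frac12,2]$;
- the derivatives of order $q$ of $\mu(x)=\mathbb E[Y\mid X=x]$ are $(s-q)$-Hölder with constant $M$.

An adversary sees an i.i.d. sample $Z_1,\dots,Z_N$ and reports points $\hat z_i$ with $N^{-1}\sum_i\mathbb D(Z_i,\hat z_i)^p\le\rho^p$. For $p=\infty$, the constraint is $\max_i\mathbb D(Z_i,\hat z_i)\le\rho$. The risk $\mathcal R(\hat\mu)$ is the supremum of $\mathbb E|\hat\mu-\mu(0)|$ over $\mathcal P_s$ and over all adversaries. The constants $c,C>0$ depend only on $n,s,M$.

Let $U(u)$ list the monomials of degree at most $q$, starting with $1$. Solve (2) with
$$w(x)=(1-\|x\|_2^2/\gamma^2)_+,\qquad \ell(x,y,\beta)=(y-\beta^\top U(x/\gamma))^2.$$
Let $\hat\mu_\gamma$ be the first coordinate of a minimizer, clipped to $[0,1]$. If there is no minimizer, put $\hat\mu_\gamma=1/2$.

**Theorem 3.1 (Minimax rate).** For $p\in[1,\infty]$, $\rho\in(0,1]$ and $\gamma\in(0,\frac12]$,
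$$\mathcal R(\hat\mu_\gamma)\le C\big(\gamma^s+(N\gamma^n)^{-1/2}+\rho\gamma^{-1-n/p}\big).$$
For $\gamma=\frac12\max\{N^{-1/(2s+n)},\rho^{1/(s+1+n/p)}\}$, this is at most a constant times

$$N^{-\frac{s}{2s+n}}+\rho^{\frac{s}{s+1+n/p}}. \tag{5}$$

Every estimator has risk at least $c$ times (5).

The proof shows that, at this bandwidth, $\omega=c\gamma^n$ is admissible with probability tending to one as (5) tends to zero. Then $N\omega\ge cN^{2s/(2s+n)}$, so evaluating $f$ falls in the linear-time regime of Theorem 2.2 after rescaling the loss.

The same proof gives (5) for the ordinary local polynomial estimator. Thus, in formulation (2), protection against the whole ball costs nothing in the rate. We now show that hard neighborhoods cannot match this rate.

A *hard-neighborhood estimator* is a minimizer over $\beta\in\mathbb R$ of $\sup_{\nu\in\mathcal C}\mathbb E_\nu[(Y-\beta)^2]$. Here $\mathcal C$ is any data-dependent family of distributions on $[0,1]$ that contains the empirical distribution of the responses of the $\hat k$ samples nearest to $x_0$. The number $\hat k\in[N]$ may be any function of the sorted distances $\|\hat x_i\|_2$.

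This class includes every feasible instance of (1) with squared loss and of its type-$p$ version. The ambiguity radius is arbitrary, and $\gamma$ may depend on the sorted distances. Indeed, either $\mathcal N$ contains samples and the empirical measure is feasible, or mass from the nearest sample can be moved into $\mathcal N$. A constraint $\mathbb Q(X\in\mathcal N)\ge k/N$ with integer $k$, as in [2], is also allowed, because it is met most cheaply by moving the nearest samples. Choices of $\gamma$ that use the responses are not covered.

**Proposition 3.2 (Suboptimality of hard neighborhoods).** Let $\bar s=\min\{s,2\}$. If $0<\rho\le c$ and $N\ge C\rho^{-2n}$, every hard-neighborhood estimator has risk at least
$$c\,\rho^{\frac{\bar s}{\bar s+1+(n+\bar s)/p}}.$$

This exponent is strictly smaller than that of $\rho$ in (5), unless $p=\infty$ and $s\le2$. For $n=s=p=1$ and large $N$, the error improves from at least $\rho^{1/4}$ to $\rho^{1/3}$. For $p=\infty$ and $s>2$, it improves from at least $\rho^{2/3}$ to $\rho^{s/(s+1)}$.

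## Appendix A: Proofs

### A.1 Proofs of Section 2

Parts (ii) and (iii) of Theorem 2.2 are instances of one lemma, which is proved in Appendix B.

**Lemma A.1 (Root of a parametric finite sum).** Let $g_1,\dots,g_N:\mathbb R\times[0,1]\to\mathbb R$ be nonincreasing and 1-Lipschitz in $\lambda$, and convex and continuous in $t$. Put $G=N^{-1}\sum_ig_i$ and $H(\lambda)=\min_tG(\lambda,t)$. Suppose that $|G|\le2$ on $[0,1]^2$. Suppose also that, for some $\lambda^\star\in[0,1]$ and a known $\omega\in(0,1]$,
$$H(\lambda)>0\ \text{ for }\lambda<\lambda^\star,\qquad H(\lambda)\le-\omega(\lambda-\lambda^\star)\ \text{ for }\lambda\in[\lambda^\star,1].$$
Let $\epsilon\in(0,1/2]$ and $N\omega\ge\log^6(N/\epsilon)$. Within the budget (3) of evaluations and operations, one can find, with probability at least $1-\epsilon$, a pair $(u,\hat t)$ such that $\lambda^\star\le u\le\lambda^\star+\epsilon$ and either $u=1$ or $G(u,\hat t)<0$.

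**Proof of Theorem 2.2.** (i) Put $h=w\cdot(\ell-\lambda)$ and $S(\lambda,\beta)=\sup_{\mathbb Q\in\mathbb B^p_\rho}\mathbb E_{\mathbb Q}[h]$. Distributions with $\mathbb E_{\mathbb Q}[w]=0$ contribute zero. Hence $f(\beta)\le\lambda$ if and only if $S(\lambda,\beta)\le0$, and it suffices to show that

$$S(\lambda,\beta)=\min_{\eta\ge0}\ \eta+N^{-1}\textstyle\sum_i\varphi_i(\lambda,\eta,\beta). \tag{6}$$

For $p=\infty$, the measures $\pi_i$ are chosen separately, so (6) holds with $\eta=0$.

For $p<\infty$, integrating $h\le\varphi_i+\eta c_i$ against $\pi_i$ gives "$\le$". For the converse, we may assume $S<\infty$. Let $T(b)$ be the supremum of $N^{-1}\sum_i\mathbb E_{\pi_i}[h]$ over finitely supported $\pi_i$ with $N^{-1}\sum_i\mathbb E_{\pi_i}[c_i]\le b$. The function $T$ is concave and nondecreasing on $[0,\infty)$, with $T(0)>-\infty$ and $T(1)\le S$. It is therefore finite and has a supergradient $\eta\ge0$ at $1$. Taking $\pi_i=\delta_{z_i}$ gives
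$$N^{-1}\textstyle\sum_ih(z_i)\le S+\eta\big(N^{-1}\sum_ic_i(z_i)-1\big).$$
Rearranging and taking the supremum over each $z_i$ proves (6).

Under the additional assumptions, two more facts hold. First, $|\varphi_i|\le1$ for $\lambda\in[0,1]$; the lower bound comes from $z=\hat z_i$. Second, $\mathbb E_{\mathbb Q}[h]\le\mathbb E_{\mathbb Q}[w](f(\beta)-\lambda)$, so

$$S(\lambda,\beta)\le-\omega(\lambda-f(\beta))\qquad\text{for }\lambda\ge f(\beta). \tag{7}$$

(ii) Take $g_i(\lambda,t)=t+\varphi_i(\lambda,t,\beta)$ and $\lambda^\star=f(\beta)$. The required behavior in $\lambda$ follows from $0\le w\le1$. In $t$, each $g_i$ is finite, convex and lower semicontinuous on a compact interval, hence continuous. Part (i) gives $H>0$ below $\lambda^\star$.

For $\lambda\in[\lambda^\star,1]$, we have $S\le0$ and $\varphi_i\ge-1$, so the minimizer in (6) is at most $1$. Thus $H=S$ on this interval, and (7) shows that Lemma A.1 applies.

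(iii) Take $g_i(\lambda,t)=\varphi_i(\lambda,0,t)$, so that $G=S$. Regularity follows as in (ii). The function $f$ is lower semicontinuous, so $\lambda^\star=\min f$ is attained. Part (i) and (7) give the two conditions on $H$. Each alternative in the conclusion of Lemma A.1 implies $f(\hat t)\le u$. ∎

**Proof of Corollary 2.3.** The function $\varphi_i$ equals $v_i^\star-\lambda$ on $\mathcal I_1$, equals $(v_i^\star-\lambda)_+$ on $\mathcal I\setminus\mathcal I_1$, and vanishes for all other indices. Theorem 2.2(i) gives both formulas.

The left side of (4) is strictly decreasing in $\lambda$. Evaluate it at a median $v$ of the values that still appear under a positive part. If the result is nonnegative, the root is at least $v$, and we delete those terms with $v_i^\star\le v$. Otherwise the root is below $v$, and we merge those terms with $v_i^\star\ge v$ into the linear part. Each step preserves the root and removes at least half of the undecided terms. Medians can be found in linear time [24], so the total time is linear.

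For estimation, delete the samples outside $\mathcal I$, which does not change $f$. Then apply Theorem 2.2(iii) with $\omega=|\mathcal I_1|/|\mathcal I|$. ∎

Both lower bounds use the following lemma.

**Lemma A.2 (Hidden chain).** Let $L\ge1$ and $B=2L$. Draw independently $i_1,\dots,i_L$ uniform on $[N]$, then $\xi_1,\dots,\xi_{L-1}$ uniform on $\{1/B,2/B,\dots,1\}$, and $\xi_L$ uniform on $\{0,1\}$. Let $\psi_i=\psi+\sum_{l:i_l=i}h_l$, where $\psi$ is fixed and $h_l$ is determined by $\xi_1,\dots,\xi_l$.

Suppose that $h_l$ vanishes outside a set $I_l$ determined by $\xi_1,\dots,\xi_{l-1}$. Suppose also that, for $l<L$, the $B$ values of $\xi_l$ give disjoint subsets $I_{l+1}$ of $I_l$. Then any algorithm that evaluates the $\psi_i$ at most $NL/40$ times guesses $\xi_L$ with probability at most $5/8$.

**Proof.** By conditioning on its random bits, we may take the algorithm to be deterministic. Run it against a simulated oracle that works in stages. In stage $l$, the oracle ignores $h_{l+1},\dots,h_L$, and the stage ends after its first query to index $i_l$. After stage $L$, all answers are true.

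A query in stage $l$ depends only on $i_1,\dots,i_l$ and $\xi_1,\dots,\xi_{l-1}$. Its answer can be wrong only if, for some $j>l$, its index is $i_j$ and its point lies in $I_j$. A given point lies in $I_j$ for at most one value of $(\xi_l,\dots,\xi_{j-1})$. Each answer is therefore wrong with probability at most $N^{-1}\sum_{r\ge1}B^{-r}\le1/(NL)$. So the simulated and true runs differ with probability at most $1/40$.

At the start of stage $l$, the index $i_l$ is independent of the past. The stage therefore ends within $N/20$ queries with probability at most $1/20$. Completing all $L$ stages within the budget requires at least $L/2$ such short stages. By Markov's inequality, this has probability at most $1/10$.

If stage $L$ is not completed, the simulated run does not depend on $\xi_L$. The success probability is thus at most $\frac1{40}+\frac1{10}+\frac12=\frac58$. ∎

**Proof of Theorem 2.5.** In each part, we build a hidden chain in which changing $\xi_L$ changes the value sought by more than $2\epsilon$. Given $\xi_1,\dots,\xi_{L-1}$, a successful output then determines $\xi_L$. The proof of Lemma A.2 is unchanged if these earlier variables are revealed after the last query. Hence more than $NL/40$ calls are needed.

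(i) Fix a smooth function $\chi$ supported in $(-1,1)$ with $|\chi''|\le1$ and $\chi(u)=\kappa(1-2u)$ for $|u|\le\frac12$. It exists for a small absolute constant $\kappa\in(0,\frac14]$. Put $t_0=\frac12$, $r_1=\frac14$ and
$$e_l=\frac{\kappa\xi_l}{N},\qquad t_l=t_{l-1}+e_lr_l,\qquad r_{l+1}=\frac{\kappa r_l}{2BN},\qquad I_l=(t_{l-1}-r_l,\ t_{l-1}+r_l).$$
On $[0,\infty)$, let $\psi(t)=(1-t)_+^2$ and $h_l(t)=\xi_lr_l^2\chi((t-t_{l-1})/r_l)$.

The candidates for $I_{l+1}$ are disjoint and lie in the middle half of $I_l$, where $h_l$ is affine. At any point, at most one $h_l''$ is therefore nonzero, and each $\psi_i$ is convex. Since $\psi_i=\psi$ outside $[\frac14,\frac34]$, it is nonnegative with slopes in $[-2,0]$. Completing the square level by level gives, near $t_L$,
$$t+N^{-1}\textstyle\sum_i\psi_i(t)=V+(t-t_L)^2,\qquad V=\frac34+\sum_l(e_l-e_l^2)r_l^2.$$
By convexity, $V$ is the global minimum of the left side.

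Changing $\xi_L$ changes $V$ by at least $\kappa r_L^2/(2N)$. Take $L=1+\lfloor\log(1/\epsilon)/(24\log N)\rfloor\le N$. For large $N$, we have $r_{l+1}\ge r_l/N^3$, so the change is at least $\kappa\epsilon^{3/4}/32>2\epsilon$.

It remains to realize $V$ in (2). Let $\mathcal X=\{x_0\}$ and $w\equiv1$.

*Estimation.* Take $\rho=0$, $\mathcal Y=[N]$, $\hat y_i=i$ and $\ell(i,\beta)=\beta+\psi_i(\beta)\in[0,1]$. The oracle returns $\ell(i,\beta)-\lambda$, and $\min f=V$.

*Evaluation.* Take $\rho=1$, $\mathcal Y=\mathbb R$ and $\hat y_i=5i$. The function $a_i(c)=\min_{t\in[0,1]}\{\psi_i(t)+tc\}$ is continuous on $[0,\infty)$, takes values in $[0,1]$, and equals $1$ for $c\ge2$. Let $\ell(y)=a_i(|y-5i|^p)$ when $|y-5i|\le2$, and let $\ell=1$ elsewhere. This loss is continuous.

For $\eta\ge0$, we have $a_i(c)-\eta c\le\psi_i(\eta)$, with equality at $c=-\psi_i'(\eta)\in[0,2]$. Points with $|y-5i|>2$ give at most $1-2\eta\le\psi_i(\eta)$. Hence $\varphi_i=\psi_i(\eta)-\lambda$, and $f=V$ by Theorem 2.2(i).

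(ii) Write $\beta=(t,t')$ and $u=t^2-t'$. Put $\kappa=1/(2L)$, $a_l=1-l\kappa\ge\frac12$, $t_0=0$, $r_1=\frac14$ and
$$e_l=\frac{\xi_lr_l}4,\qquad t_l=t_{l-1}-\frac{\kappa e_l}{a_l},\qquad r_{l+1}=\frac{\kappa r_l}{16B},\qquad b_l(t)=r_l^2-(t-t_{l-1}-e_l)^2.$$
Let $I_l=\{\beta:|t-t_{l-1}|<2r_l\}$. The candidates for $I_{l+1}$ are disjoint, and $I_{l+1}\subseteq\{b_l>0\}\subseteq I_l$.

Take $\psi=t'/N+u_+$ and $h_l=\kappa(b_l-u_-)_+$. We have $\kappa u_++h_l=\kappa\max\{u_+,b_l+u\}$, and $b_l+u$ is affine. As $L\kappa\le1$, each $\psi_i$ is convex. Moreover,
$$\textstyle\sum_i\psi_i=t^2+u_-+(N-1)u_++\kappa\sum_l(b_l-u_-)_+\ \ge\ t^2+\kappa\sum_lb_l(t)=V+a_L(t-t_L)^2,$$
where $V=\kappa\sum_l(r_l^2-e_l^2a_{l-1}/a_l)$. Equality holds at $\beta=(t_L,t_L^2)$, so the minimum is $V$.

Use the estimation instance of part (i) with $\ell(i,\beta)=(\psi_i(\beta)+1)/5\in[0,1]$. Changing $\xi_L$ changes $\min f$ by at least
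$$\frac{\kappa r_L^2}{80N}\ge\frac{(8L)^{-4L}}{2560\,LN}.$$
For $L=\lfloor\log(1/\epsilon)/(20\log\log(1/\epsilon))\rfloor$ and large $N$, this is at least $\epsilon^{7/10}/(2560L)>2\epsilon$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** *Upper bound.* Consider the finitely many functions $g(z)=w(x)(x/\gamma)^\alpha y^j$ with $|\alpha|\le2q$ and $j\in\{0,1\}$. Each is bounded by $1$, is $C/\gamma$-Lipschitz, and vanishes for $\|x\|_2\ge\gamma$. Put $\kappa=\rho\gamma^{-1-n/p}$. We may assume $\kappa\le\frac12$, since the risk is at most $1$.

Every $\mathbb Q\in\mathbb B^p_\rho$ is within type-$p$ distance $2\rho$ of the clean empirical measure $\mathbb P_N$. Let $(Z,Z')$ be an optimal coupling with $Z\sim\mathbb P_N$, and put $D=\mathbb D(Z,Z')$. Then
$$|g(Z)-g(Z')|\le(C/\gamma)\,D\,\mathbb 1\{\|X\|_2\le2\gamma\}+\mathbb 1\{D>\gamma\}.$$
The inequalities of Hölder and Markov give
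$$|\mathbb E_{\mathbb Q}g-\mathbb E_{\mathbb P_N}g|\le(C\rho/\gamma)\,\mathbb P_N(\|X\|_2\le2\gamma)^{1-1/p}+(2\rho/\gamma)^p.$$
The last term equals $(2\kappa)^p\gamma^n\le2\kappa\gamma^n$, and it is absent for $p=\infty$.

Add $|\mathbb E_{\mathbb P_N}g-\mathbb E_{\mathbb P}g|$ to the right side, sum over $g$, divide by $\gamma^n$, and call the result $\Delta$. Then $|\mathbb E_{\mathbb Q}g-\mathbb E_{\mathbb P}g|\le\gamma^n\Delta$ for all $g$ and $\mathbb Q$. Jensen's inequality and $\mathrm{Var}_{\mathbb P}(g)\le C\gamma^n$ yield
$$\mathbb E\Delta\le C\big(\kappa+(N\gamma^n)^{-1/2}\big).$$

Let $\beta^{\circ\top}U(x/\gamma)$ be the Taylor polynomial of $\mu$ at $0$, so that $\beta^\circ_1=\mu(0)$. It is within $C\gamma^s$ of $\mu$ on the ball of radius $\gamma$. In particular it is bounded there, and $\|\beta^\circ\|\le C$ by equivalence of norms on polynomials of degree at most $q$. Define
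$$b_{\mathbb Q}=\gamma^{-n}\mathbb E_{\mathbb Q}[w],\qquad A_{\mathbb Q}=\gamma^{-n}\mathbb E_{\mathbb Q}[wUU^\top],\qquad e_{\mathbb Q}=\gamma^{-n}\mathbb E_{\mathbb Q}[wU(Y-U^\top\beta^\circ)],$$
where $U=U(X/\gamma)$. The density bounds give $c\le b_{\mathbb P}\le C$, $A_{\mathbb P}\succeq cI$ and $\|e_{\mathbb P}\|\le C\gamma^s$.

Suppose that $\Delta\le c_0$ for a small constant $c_0$. With adjusted constants, the first two bounds then hold throughout the ball, and $\|e_{\mathbb Q}\|\le C(\Delta+\gamma^s)$. Replacing $\beta^\circ$ by $\beta^\circ+v$ changes the ratio in (2) by $(v^\top A_{\mathbb Q}v-2v^\top e_{\mathbb Q})/b_{\mathbb Q}$. Therefore
$$f(\beta^\circ+v)\ge f(\beta^\circ)+c\|v\|^2-C(\Delta+\gamma^s)\|v\|.$$
The finite convex function $f$ thus has minimizers, and all of them lie within $C(\Delta+\gamma^s)$ of $\beta^\circ$. If instead $\Delta>c_0$, the error is at most $1\le\Delta/c_0$. Taking expectations proves the upper bound.

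*Lower bound.* Fix a smooth $\Psi$ supported in $\{\|x\|_2<\frac12\}$ with $\partial_1\Psi(0)=1$, and let $h\le1$. Under both $\mathbb P_0$ and $\mathbb P_1$, let $X$ be uniform on the cube and let $Y\in\{0,1\}$. The regression functions are
$$\mu_0=\tfrac12,\qquad\mu_1(x)=\tfrac12\big(1+ah^s(\partial_1\Psi)(x/h)\big).$$
For a small constant $a>0$, both distributions belong to $\mathcal P_s$. If the laws of the reported data are within total variation distance $\frac14$, the two-point inequality gives risk at least $\frac38|\mu_1(0)-\mu_0(0)|=\frac3{16}ah^s$. We verify this condition for two values of $h$.

For $h=N^{-1/(2s+n)}$, use no adversary. The Kullback–Leibler divergence between the samples is at most $a^2\int(\partial_1\Psi)^2\le\frac18$, and Pinsker's inequality applies.

For $h=\rho^{1/(s+1+n/p)}$, consider
$$T_y(x)=x+(2y-1)\,ah^{s+1}\Psi(x/h)\,\mathbf e_1.$$
For small $a$, this is a diffeomorphism of the cube. Its Jacobian determinant is $2\,\mathbb P_1(Y=y\mid X=x)$, so $(x,y)\mapsto(T_y(x),y)$ sends $\mathbb P_1$ to $\mathbb P_0$. The $L^p(\mathbb P_1)$ norm of the displacement is at most $a\|\Psi\|_\infty\rho\le\rho/4$.

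Under $\mathbb P_1$, let the adversary apply this map to all samples whenever the budget permits. By Markov's inequality, the budget is exceeded with probability at most $\frac14$, and never when $p=\infty$. The reported law is thus within $\frac14$ of $\mathbb P_0^{\otimes N}$. ∎

For Proposition 3.2, we first show that no ambiguity set can undo a shift of binary responses towards $\frac12$.

**Lemma A.3.** Suppose that a family $\mathcal C$ of distributions on $[0,1]$ contains the Bernoulli distribution with mean $\bar y$. Then every minimizer of $F(\beta)=\sup_{\nu\in\mathcal C}\mathbb E_\nu[(Y-\beta)^2]$ is at least $\min\{\bar y,\frac12\}$.

**Proof.** Let $b<\min\{\bar y,\frac12\}$ and $t>0$. If $\nu$ has mean at least $(b+\bar y)/2$, then
$$\mathbb E_\nu[(Y-b-t)^2]\le F(b)+t^2-t(\bar y-b).$$
Otherwise, use $Y^2\le Y$ and $F(b)\ge b^2+\bar y(1-2b)$ to get
$$\mathbb E_\nu[(Y-b-t)^2]\le F(b)-\tfrac12(\bar y-b)(1-2b)+t^2+2t|b|.$$
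Hence $F(b+t)<F(b)$ for small $t$. ∎

**Proof of Proposition 3.2.** Let $X$ be uniform on the cube, $Y\in\{0,1\}$ and $\mu(x)=\frac14+a\|x\|_2^{\bar s}$. For a small constant $a>0$, this distribution is in $\mathcal P_s$ and $\mu\le\frac12$. Let $v<6$ be the volume of the unit ball in $\mathbb R^n$, and put
$$h=\rho^{1/(\bar s+1+(n+\bar s)/p)},\quad\delta=h^{\bar s},\quad\tau=\delta h/24,\quad k_0=Nvh^n,\quad r_j=(j/(Nv))^{1/n}.$$
Since $\delta h\ge\rho$, the hypotheses ensure that $h\le\frac18$ and $N^{-1/2}\le v\tau^n$. It follows that $r_1\le\tau$, $\delta k_0\ge24$ and $2k_0\le N$.

Let $R_1<\dots<R_N$ be the sorted clean distances. The distribution function of $\|X\|_2$ equals $vr^n$ for $r\le\frac12$. By the Dvoretzky–Kiefer–Wolfowitz inequality [25], its empirical counterpart is uniformly within $N^{-1/2}$ of it with probability at least $1-2e^{-2}>\frac12$. On this event, every $j\le2k_0$ satisfies $R_j<\frac12$ and $|R_j^n-r_j^n|\le\tau^n$. Hence $|R_j-r_j|\le\tau$.

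Condition on covariates in this event. Let $k$ be the value of $\hat k$ on the clean distances, and let $\bar y$ be the average response of the $k$ nearest reported samples. We describe an attack that preserves the sorted distances, and hence $\hat k$, and that gives $\mathbb E\bar y\ge\frac14+c\delta$.

*Case $k\ge k_0$.* The adversary does nothing. At least half of the $k$ neighbors are at distance at least $h/2-\tau\ge h/4$. Thus $\mathbb E\bar y\ge\frac14+a\delta/32$.

*Case $k<k_0$.* Put $j=\lceil\delta k/24\rceil\le k$, and pair the ranks $k-j+i$ and $k+i$ for $i\in[j]$. Whenever the inner response is $0$ and the outer response is $1$, move the two samples along their rays so that they exchange distances. Each pair is exchanged with probability at least $\frac18$, so $\mathbb E\bar y\ge\frac14+\delta/192$.

We check the budget. If $j=1$, then $r_{k+1}-r_k\le r_1\le\tau$. If $j\ge2$, then $j\le\delta k/12$, and $r_{k+j}-r_{k-j}\le2(j/k)r_k\le4\tau$. Each sample therefore moves by at most $6\tau\le\delta h$. The fraction of samples moved is at most $\delta k_0/(6N)\le\delta h^n$. The total cost is at most $\delta h(\delta h^n)^{1/p}=\rho$.

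Finally, Lemma A.3 shows that the error is at least
$$(\min\{\bar y,\tfrac12\}-\tfrac14)_+\ge\tfrac13(\bar y-\tfrac14).$$
Its expectation is at least $c\delta$, which is the claimed bound. ∎

## Appendix B: Sampled Chord Search

We prove Lemma A.1. Put
$$\Lambda=\log(N/\epsilon),\qquad k=N\omega,\qquad\theta=k^{-1/4}/10,\qquad\zeta=\theta\omega\epsilon/2,\qquad R=\lceil C_0\Lambda/(\theta^2\omega)\rceil,$$
where $C_0$ is a large absolute constant. Let $E$ be the uniform grid on $[0,1]$ with $\lceil8/\zeta\rceil$ cells. Sets of consecutive grid points are stored by their endpoints.

**Algorithm 1.** Set $u=1$, $\hat t=0$, $J=E$ and $\sigma=2$. While $\sigma>\omega\epsilon/2$, perform the following round with $a=\theta\sigma$.

1. For every $i$, evaluate $g_i(u,\cdot)$ at the endpoints $t_-,t_+$ of $J$ and at their midpoint $t_\circ$. Let $l_i$ be the chord of $g_i(u,\cdot)$ over $[t_-,t_+]$, taken constant if $t_-=t_+$. Put $e_i=2(l_i(t_\circ)-g_i(u,t_\circ))$ and $\bar e=N^{-1}\sum_ie_i$.
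2. Draw $i_1,\dots,i_R$ independently with probabilities $\alpha_i=(1+e_i/\bar e)/(2N)$, or $\alpha_i=1/N$ if $\bar e=0$. Define
$$\tilde G(\lambda,t)=\frac1N\sum_{i\in[N]}l_i(t)+\frac1R\sum_{j\in[R]}\frac{g_{i_j}(\lambda,t)-l_{i_j}(t)}{N\alpha_{i_j}},\qquad\tilde H(\lambda)=\min_{t\in J}\tilde G(\lambda,t).$$
3. Let $\Gamma=\{u-ja:j=0,\dots,\lceil3/(\theta\omega)\rceil\}$. If some $\lambda\in\Gamma$ has $\tilde H(\lambda)\le-2a$, let $u'$ be the smallest such point and let $\hat t$ attain $\tilde H(u')$. Otherwise let $u'=u$.
4. Replace $J$ by $J'=\{t\in J:\tilde G(u',t)\le3a\}$, $u$ by $u'$, and $\sigma$ by $10a$. Stop with failure if $J'$ is empty.

Return $(u,\hat t)$.

**Proof of Lemma A.1.** We show that, with high probability, every round preserves three properties:

- (P1) $\lambda^\star\le u\le1$.
- (P2) $J$ consists of consecutive grid points and contains every $t\in E$ with $G(u,t)\le\zeta$.
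- (P3) $|G(u,t)|\le\sigma$ for all $t\in J$.

They hold initially. Note that $\sigma\ge\zeta$ throughout, and that $a\ge\zeta$ in every round.

*Consequences of the invariant.* Move from a minimizer of $G(u,\cdot)$ towards the farther endpoint of $[0,1]$ until a grid point $t$ is reached. Convexity and $|G|\le2$ give $G(u,t)\le H(u)+\zeta\le\zeta$. Hence $t\in J$, and

$$H(u)\ge-2\sigma,\qquad u-\lambda^\star\le2\sigma/\omega. \tag{8}$$

In particular, the smallest point of $\Gamma$ is below $\lambda^\star$. Also,
$$\bar e=G(u,t_-)+G(u,t_+)-2G(u,t_\circ)\le6\sigma.$$

*Sampling error.* Fix $(\lambda,t)\in\Gamma\times J$ and write $g_i(\lambda,t)-l_i(t)=A_i-D_i$, where
$$A_i=g_i(\lambda,t)-g_i(u,t),\qquad D_i=l_i(t)-g_i(u,t).$$
Monotonicity and the Lipschitz bound give $0\le A_i\le4\sigma/\omega$. A nonnegative concave function on an interval is at most twice its value at the midpoint, so $0\le D_i\le e_i$.

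Put $b=12\sigma/\omega$ and $W=\sigma+|G(\lambda,t)|$. For $i$ drawn from $\alpha$, both $A_i/(N\alpha_i)$ and $D_i/(N\alpha_i)$ lie in $[0,b]$. The first has mean $G(\lambda,t)-G(u,t)\le W$, and the second has mean at most $\bar e\le6W$. Both variances are therefore at most $6bW$.

By Bernstein's inequality, each sample average deviates from its mean by more than $\tau$ with probability at most $2\exp(-R\tau^2/(12bW+2b\tau/3))$. For $\tau=\theta W/2$, this is at most $2\exp(-R\theta^2\omega/624)$.

Since $\omega\ge1/N$, the number of grid pairs over all rounds is $(N/\epsilon)^{O(1)}$. Each round uses fresh samples. For large $C_0$, a union bound shows that, with probability at least $1-\epsilon$, every round that starts from the invariant satisfies
$$|\tilde G-G|\le a+\theta|G|\qquad\text{on }\Gamma\times J.$$
As $\theta\le\frac1{10}$, this implies

$$\tilde G\le-2a\Rightarrow G<0,\qquad G\le a\Rightarrow\tilde G\le3a,\qquad|G|\le2(|\tilde G|+a). \tag{9}$$

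*Preservation.* Because $N\alpha_i\ge\frac12$, the function $\tilde H$ is nonincreasing and 2-Lipschitz. If step 3 finds a point, (9) gives $G(u',\hat t)<0$, so $u'\ge\lambda^\star$. Then $u'-a\in\Gamma$, and minimality gives $\tilde H(u')>-4a$. If step 3 finds no point, then $u'=u$ and $\tilde H(u')>-2a$. Thus (P1) persists in both cases.

The set $J'$ consists of consecutive points because $\tilde G$ is convex in $t$. If $t\in E$ and $G(u',t)\le\zeta$, then $G(u,t)\le\zeta$, so $t\in J$. By (9), $t\in J'$. This proves (P2).

On $J'$ we have $|\tilde G(u',t)|\le4a$, so (9) gives $|G(u',t)|\le10a$. This is (P3).

At termination, (8) gives $u-\lambda^\star\le\epsilon$. If step 3 ever found a point, then $G(u,\hat t)<0$. Otherwise $u=1$.

*Cost.* Each round multiplies $\sigma$ by $k^{-1/4}$, so there are $O(\Lambda/\log k)$ rounds. Step 1 uses $3N$ evaluations. Step 2 uses $O(N+R\log N)$ operations, after which one value of $\tilde G$ costs $O(R)$.

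Binary search on the successive differences of a convex sequence computes $\tilde H(\lambda)$ from $O(\Lambda)$ values of $\tilde G$. Further binary searches over $\Gamma$ and for the endpoints of $J'$ complete steps 3 and 4 with $O(\Lambda^2)$ values in total. One round therefore costs
$$O(N+R\Lambda^2)=O(N+N\Lambda^3k^{-1/2})=O(N),$$
because $k\ge\Lambda^6$. Multiplying by the number of rounds gives (3). ∎

## References

[1] V. A. Nguyen, F. Zhang, J. Blanchet, E. Delage, Y. Ye. Distributionally robust local non-parametric conditional estimation. NeurIPS, 2020. arXiv:2010.05373.

[2] V. A. Nguyen et al. Robustifying conditional portfolio decisions via optimal transport. arXiv:2103.16451.

[3] A. Esteban-Pérez, J. M. Morales. Distributionally robust stochastic programs with side information based on trimmings. *Mathematical Programming*, 2022.

[4] X. Xie, J. Y.-M. Li. Conditional risk minimization with side information: a tractable, universal optimal transport framework. arXiv:2509.23128.

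[5] H. Yang, N. Jiang, G. Lyu. Contextual distributionally robust chance-constrained programs: exact reformulations and valid inequalities. arXiv:2609.23739.

[6] D. Bertsimas, B. Van Parys. Bootstrap robust prescriptive analytics. arXiv:1711.09974.

[7] T. Wang, N. Chen, C. Wang. Distributionally robust prescriptive analytics with Wasserstein distance. arXiv:2106.05724.

[8] G. Chen, S. Fattahi, S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

[9] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.

[10] R. Ji, M. A. Lejeune. Data-driven optimization of reward-risk ratio measures. *INFORMS Journal on Computing*, 2021.

[11] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.

[12] R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 2023.

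[13] R. W. Floyd, R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 1975.

[14] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[15] M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. SODA, 2010.

[16] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[17] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. STOC, 2024.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

[19] P. Chao, E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[20] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 1980.

[21] P. Zhao, Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

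[22] J. Peng, Y. Yang. Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.

[23] P. Hansen, M. V. Poggi de Aragão, C. C. Ribeiro. Hyperbolic 0–1 programming and query optimization in information retrieval. *Mathematical Programming*, 1991.

[24] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 1973.

[25] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
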